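# Minimax Regret of Iterative Learning Control with Persistent Model Mismatch on Trials of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Learning Control (ILC) improves a feedforward input using one measured output per trial. When the plant keeps changing, the available regret bounds grow linearly with either the number of trials $T$ or the number of samples per trial $N$. We determine the minimax regret when both the plant and an energy-bounded disturbance change arbitrarily between trials. For plants with $m$ inputs, bounded gain, arbitrary order, and $P$-periodic dynamics along the trial, it equals $\min\{T,(mPT)^{2/3},m\sqrt{PNT}\}$ up to a power of $\log T$. If the disturbance has a known spectral envelope, it equals $\min\{T,mP\sqrt T\}$ up to constants. Time invariance along the trial therefore allows sublinear regret uniformly in the trial length, while unstructured mismatch rules it out. The upper bounds rest on an exact identity that recovers the gradient, in expectation, from a single trial.

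## I. Introduction

Balta, Iannelli, Smith and Lygeros [1] formulated ILC with an uncertain, iteration-varying plant as an online learning problem. The gradient of the cost involves the adjoint of the true plant, which their controller replaces by that of a model. The resulting regret bounds are linear in $T$, unless the mismatch vanishes or exact tracking is possible. Their work leaves open whether this limitation belongs to the algorithm or to the problem, and it names additive disturbances as a further question. Related analyses treat the mismatch as an additive perturbation of a given model [2], or bound the suboptimality of the ILC limit for a fixed plant [3].

Bandit convex optimization needs no adjoint [4]. For smooth, strongly convex costs in dimension $D$, it achieves regret $\tilde O(D\sqrt T)$ [5], [6], which is optimal when only costs are observed [7]. In ILC we have $D=mN$, so this bound says nothing until $T$ exceeds $(mN)^2$. Dimension-dependent barriers are also known for linear algebra without transposes [8], [9].

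Data-driven ILC uses time invariance instead. Applying the time-reversed error to the plant in a second experiment evaluates the adjoint [10], [11], and random mixing of channels extends this to large multivariable systems [12]. These are the methods closest to ours. They require the two experiments to see the same plant, which fails in the setting of [1].

We show that time invariance can be exploited even if no plant is ever seen twice. The minimax static regret has the following orders, where $P=1$ means time-invariant dynamics along each trial and $P=N$ means arbitrary causal dynamics.

| Plant across trials | Disturbance | Minimax regret |
|---|---|---|
| arbitrary | arbitrary, bounded energy | $\min\{T,(mPT)^{2/3},m\sqrt{PNT}\}$, up to $\log^5(2T)$ |
| arbitrary | known spectral envelope, or absent with $mP\ge2$ | $\min\{T,mP\sqrt T\}$ |
| fixed | arbitrary, bounded energy | $\min\{T,mP\sqrt T\}$ |

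The contributions are: (i) an unbiased single-trial gradient estimate whose variance is controlled independently of the trial length and the plant order, (ii) model-free controllers attaining these rates, together with a dynamic regret bound, and (iii) matching lower bounds for all controllers.

Section II states the problem and the controller. Section III proves the first two rows of the table, and Section IV proves the third. Section V works through an example, and Section VI concludes.

*Notation:* A signal $(a_0,\dots,a_{n-1})$ is identified with $a(\zeta)=\sum_t a_t\zeta^t$. The normalized integral over the unit circle is $\int$. The pointwise Euclidean or spectral norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm or the norm it induces. The projection $\Pi$ keeps the Fourier coefficients $0,\dots,n-1$. The operator $\mathcal F$ reverses a signal in time, so $|\mathcal Fa|=|a|$ on the circle for real signals.

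## II. Problem Formulation

Each trial has $N$ samples, $m$ inputs, and any number of outputs. In trial $k$ the controller applies $x_k$, measures $y_k=H_kx_k+d_k$, and incurs the cost $f_k(x_k)$, where

$$f_k(x)=\tfrac12\|H_kx+d_k-r\|^2+\tfrac12x^\top Rx .$$

The reference $r$ and the weight $R$ are known. An output weight that is constant in time can be absorbed into $H_k$, $d_k$ and $r$. The measured error is $e_k=y_k-r$.

**Assumption 1.** Each $H_k$ is causal and $P$-periodic: its $(t,s)$ block vanishes for $t<s$ and equals its $(t+P,s+P)$ block whenever both exist. The period $P$ is known and divides $N$. Moreover,

$$\|H_k\|\le2,\qquad \|d_k\|\le1,\qquad\|r\|\le1,\qquad \rho I\preceq R\preceq I,\quad\rho>0.$$

The sequence $(H_k,d_k)$ is fixed in advance and is otherwise arbitrary.

We group $P$ samples into one and set

$$q=mP,\qquad n=N/P .$$

Then $H_k$ is block lower triangular and Toeplitz, with $q$ inputs and $n$ time steps. By the matrix Carathéodory–Schur theorem [13], there is an analytic matrix function $h_k$ on the disc with $|h_k|\le2$ and $H_kx=\Pi(h_kx)$. Averaging with $\overline{h_k(\bar\zeta)}$ makes its coefficients real.

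Let $\mathcal X$ be a closed convex set that meets the unit ball, and let $x_k^*$ minimize $f_k$ over $\mathcal X$. The static and dynamic regrets are

$$J_s(T)=\sum_{k=1}^Tf_k(x_k)-\min_{x\in\mathcal X}\sum_{k=1}^Tf_k(x),\qquad J_d(T)=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big).$$

All these minimizers lie in $\mathcal X_0=\{x\in\mathcal X:\|x\|\le5/\sqrt\rho\}$, since $f_k\le 17/2$ on the unit ball. Our controllers add a probe to a nominal input $z_k\in\mathcal X_0$. If $\mathcal X$ is not the whole space, the applied input may leave $\mathcal X$ by the size of the probe.

**Assumption 2.** A function $\sigma(\zeta)=\sigma(\bar\zeta)>0$ with $\|\sigma\|\le1$ and a number $\Gamma\ge1$ are known such that $\int|d_k|^4/\sigma^2\le\Gamma^2$ for all $k$.

We call $\sigma$ a *spectral envelope* when $\Gamma=1$. This covers $|d_k|\le\sigma$, and in particular the case $d_k=0$ of [1]. Since $|d_k|^2\le n$, Assumption 2 always holds with $\sigma=1$ and $\Gamma=\sqrt n$.

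Throughout, $C$ and $c$ are positive constants that depend only on $\rho$ and, in the lower bounds, on the uncertainty size $\gamma$. The controller has three components.

*Probe spectrum.* Let $\mathcal Mf(\zeta)$ be the supremum of $(\operatorname{avg}_\Omega f^{3/2})^{2/3}$ over arcs $\Omega\ni\zeta$. This operator is subadditive, and it has a finite norm $C_0$ on $L^2$ by the Hardy–Littlewood theorem. For $f\ge1$ with $f(\zeta)=f(\bar\zeta)$, the iteration of Rubio de Francia [14] gives

$$w=\mathcal Rf:=\sum_{j\ge0}(2C_0)^{-j}\mathcal M^jf,\qquad w\ge f,\quad\|w\|\le2\|f\|,\quad\mathcal Mw\le2C_0w .\tag{1}$$

Let $u$ be the outer (minimum-phase) function with $|u|=w$ and $u(0)>0$. It has real coefficients, and $1/u$ is bounded and analytic.

*Random filters.* Let $\ell(\zeta)=\log\frac{1-\zeta}{1+\zeta}$. In each trial, independently draw $\tau\sim\mathcal N(0,1/4)$, a uniform phase $\varphi$, and a uniform unit vector $\xi\in\mathbb R^q$. With $c_\tau=\cosh(\pi\tau/2)$, define

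$$\theta=\frac{\cos(\tau\ell+\varphi)}{c_\tau},\qquad\kappa=2\sqrt{\mathrm e}\,c_\tau\cos(2\tau)\cos(\tau\ell+\varphi),\qquad\eta=2\sqrt{\mathrm e}\,c_\tau\sin(2\tau)\sin(\tau\ell+\varphi).$$

These are real causal filters. Since $|\operatorname{Im}\ell|\le\pi/2$, we have $|\theta|\le1$ and $|\kappa|+|\eta|\le A:=5c_\tau^2$. All moments of $A$ are finite.

*Experiment and update.* Define the pointwise quadratic expression

$$B(v)=\bar\kappa\,|v|^2+\tfrac12\bar\eta\,\zeta\,v^\top v ,$$

where $v^\top v$ involves no conjugation. Starting from any $z_1\in\mathcal X_0$, and writing $v_k=\mathcal Fe_k$, the controller is

$$\begin{aligned}x_k&=z_k+\epsilon_k\xi_k\Pi(\theta_ku_k),\\ \hat g_k&=\frac q{\epsilon_k}\,\xi_k\,\Pi\big[B_k(v_k)/\bar u_k\big],\\ z_{k+1}&=\operatorname{proj}_{\mathcal X_0}\big(z_k-\alpha_k(\hat g_k+Rz_k)\big).\end{aligned}\tag{2}$$

Let $\mathbb E_k$ denote expectation given the first $k-1$ trials. The probe has mean zero and norm at most $\epsilon_k\|w_k\|$. Hence

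$$\mathbb E_kf_k(x_k)\le f_k(z_k)+\tfrac52\epsilon_k^2\|w_k\|^2 .\tag{3}$$

## III. Regret Analysis

Section III-A analyzes the estimate $\hat g_k$. Sections III-B and III-C prove the upper bounds, and Section III-D proves the lower bounds.

### A. The Gradient Estimate

Let $e_k^0=H_kz_k+d_k-r$ be the error that would occur without the probe. By causality,

$$v_k=\mathcal Fe_k^0+\epsilon_kY_k\xi_k,\qquad Y_k=\mathcal F\Pi(h_k\theta_ku_k).$$

Only the sum of the two terms is measured. The next lemma shows that nevertheless $\mathbb E_k\hat g_k+Rz_k=\nabla f_k(z_k)$.

**Lemma 1 (Single-Trial Adjoint Identity).** *For every output signal $e$ and every $\epsilon>0$,*

$$\mathbb E\Big[\frac q\epsilon\,\xi\,\Pi\big[B(\mathcal Fe+\epsilon Y\xi)/\bar u\big]\Big]=H^\top e .$$

*Proof.* Fix an input signal $x$ with channels $x^{(i)}$, and put $K_i=x^{(i)}/u$. For a scalar signal $v$, expansion in coefficients gives $\int\overline{K_i}B(v)=\frac12\langle v,S_iv\rangle$, where

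$$(S_i)_{st}=(K_i\kappa)_{s-t}+(K_i\kappa)_{t-s}+(K_i\eta)_{s+t+1}.$$

Subscripts on the right denote Taylor coefficients, which vanish at negative indices. The generating function of these entries over all $s,t\ge0$ is

$$S_i(\zeta,\zeta')=\frac{(K_i\kappa)(\zeta)+(K_i\kappa)(\zeta')}{1-\zeta\zeta'}+\frac{(K_i\eta)(\zeta)-(K_i\eta)(\zeta')}{\zeta-\zeta'} .\tag{4}$$

Let $\delta=\ell(\zeta)-\ell(\zeta')$. Averaging over $\varphi$ and then using $\mathbb E\cos(\tau a)=\mathrm e^{-a^2/8}$ gives

$$\Phi:=\mathbb E\,\theta(\zeta)\kappa(\zeta')=\mathrm e^{-\delta^2/8}\cosh\tfrac\delta2,\qquad\Psi:=\mathbb E\,\theta(\zeta)\eta(\zeta')=-\mathrm e^{-\delta^2/8}\sinh\tfrac\delta2 .$$

On the diagonal $\zeta=\zeta'$ we have $\Phi=1$ and $\Psi=0$. Also $\tanh(\delta/2)=(\zeta'-\zeta)/(1-\zeta\zeta')$, so

$$\frac{\Psi}{\zeta-\zeta'}=\frac{\Phi}{1-\zeta\zeta'} .\tag{5}$$

Multiply (4) by $\theta(\zeta)$ and take expectations. The terms containing $K_i(\zeta')$ cancel by (5), which leaves $K_i(\zeta)/(1-\zeta\zeta')$. Comparing coefficients, every scalar signal $v$ satisfies

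$$\mathbb E[\theta\cdot S_iv]=K_iv\pmod{\zeta^n}.\tag{6}$$

Now let $v=\mathcal Fe$ have channels $v^{(j)}$, and note that $B$ is additive over channels. Odd moments of $\xi$ vanish, and $\mathbb E\,q\xi\xi^\top=I$. The inner product of $x$ with the left side of the lemma is therefore $\sum_{i,j}\mathbb E\langle Y_{ji},S_iv^{(j)}\rangle$. Since $\langle\mathcal F\Pi a,a'\rangle=(aa')_{n-1}$, identity (6) turns this into

$$\sum_{i,j}\big(h_{ji}\,u\,K_i\,v^{(j)}\big)_{n-1}=\sum_{i,j}\big(h_{ji}\,x^{(i)}v^{(j)}\big)_{n-1}=\langle Hx,e\rangle.\qquad\blacksquare$$

The identity is exact on a finite trial and requires no decay of the impulse response. Cutting a response off at the end of the trial does spread its spectrum, however. The next lemma controls this effect uniformly in $n$.

Let $\mathsf P_w$ be the probability measure on the circle with density $w^2/\|w\|^2$, and let $\|\cdot\|_{p,w}$ be the norm of $L^p(\mathsf P_w)$. We use one classical fact. For $s\ge2$, harmonic conjugation $G\mapsto\tilde G$ has norm at most $Cs$ on $L^{3/2}$ functions with values in the Schatten $s$-class. The bound on $L^s$ is in [15, Sec. 5.4], and the vector-valued Calderón–Zygmund theorem [16, Sec. 5.6] transfers it to $L^{3/2}$. The stopping argument below is a standard local oscillation decomposition; see [17].

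**Lemma 2.** *Let $w$ be as in (1), and let $G$ be a matrix function with $q'$ columns and $|G|\le w$. Then, for $p\ge3$,*

$$\big\|\,|\Pi G|/w\,\big\|_{p,w}\le Cp\log(2q').$$

*Proof.* We have $\Pi G=\Pi_+G-\zeta^n\Pi_+(\bar\zeta^nG)$, where $\Pi_+G=\frac12(G+\mathrm i\tilde G+\int G)$. Since $\int w\le Cw$ by (1), it suffices to prove the bound for $F=\tilde G$.

Put $\beta=\log(2q')$. The Schatten norm with $s=2+\beta$ is within a factor $\mathrm e$ of the spectral norm. Given an arc $\Omega$, split $G$ into its parts on and off the tripled arc. Apply the $L^{3/2}$ bound to the first part and the smoothness of the conjugation kernel to the second. With $F_\Omega$ the mean of $F$ on $\Omega$, this gives

$$\operatorname{osc}(\Omega):=\operatorname{avg}_\Omega|F-F_\Omega|\le C\beta\inf_\Omega\mathcal Mw\le C\beta\inf_\Omega w .$$

Start with the whole circle, on which $F$ has mean zero. Inside each selected arc $\Omega$, select the maximal dyadic subarcs $\Omega'$ with $\operatorname{avg}_{\Omega'}|F-F_\Omega|>2\operatorname{osc}(\Omega)$. They cover at most half of $\Omega$ and satisfy $|F_{\Omega'}-F_\Omega|\le4\operatorname{osc}(\Omega)$. On the rest of $\Omega$ we have $|F-F_\Omega|\le2\operatorname{osc}(\Omega)$ almost everywhere. Iterating yields

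$$|F|\le4\sum_{\Omega\text{ selected}}\operatorname{osc}(\Omega)1_\Omega\le C\beta\sum_{j\ge0}2^j\chi_j ,$$

where $\chi_j(\zeta)$ counts the selected arcs through $\zeta$ with $2^j\le\inf_\Omega w<2^{j+1}$.

Let $a_j$ be the normalized length of $\{w\ge2^j\}$, which contains the support of $\chi_j$. The halving property shows that $\{\chi_j>i\}$ has length at most $2^{-i}a_j$. Thus $\int\chi_j^p\le(Cp)^pa_j$. By Hölder's inequality,

$$\Big(\sum_j2^j\chi_j\Big)^p\le\Big(\sum_{2^j\le w}2^{j\frac{p-2}{p-1}}\Big)^{p-1}\sum_j4^j\chi_j^p\le C^pw^{p-2}\sum_j4^j\chi_j^p .$$

Hence $\int|F|^pw^{2-p}\le(C\beta p)^p\sum_j4^ja_j\le\frac43(C\beta p)^p\|w\|^2$. $\blacksquare$

### B. Static and Dynamic Regret with a Spectral Envelope

**Theorem 3.** *Under Assumptions 1 and 2, put $\bar q=\Gamma q$ and $t_k=\bar q^2+\min\{k,\bar k\}$. Run (2) with*

$$w_k=\mathcal R(1+\sigma+|r|+|z_k|),\qquad\alpha_k=\frac1{\rho t_k},\qquad\epsilon_k^2=\frac{\bar q}{\sqrt{t_k}} .$$

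*If $\bar k=\infty$, then $\mathbb EJ_s(T)\le C\min\{T,\bar q\sqrt T\}$ for all $T$. If $\sum_{k<T}\|x_{k+1}^*-x_k^*\|\le V$ and $\bar k=(\bar qT/V)^{2/3}$, then*

$$\mathbb EJ_d(T)\le C\big(\bar q\sqrt T+(\bar qT)^{2/3}V^{1/3}\big).$$

*Proof.* We have $\|w_k\|\le C$ and $\epsilon_k\le1$. All inputs are therefore bounded, and both regrets are at most $CT$.

The signal $H_kx_k$ is the projection by $\Pi$ of $h_k(z_k+\epsilon_k\xi_k\theta_ku_k)$, whose modulus is at most $4w_k$. Lemma 2 with $q'=1$ and $p=4$, together with Assumption 2, gives $\int|e_k|^4/w_k^2\le C\Gamma^2$. Since $|B(v)|\le A|v|^2$,

$$\mathbb E_k\|\hat g_k+Rz_k\|^2\le C\bar q^2/\epsilon_k^2 .$$

We now follow the usual analysis of online gradient descent [18], [19]. Lemma 1, strong convexity, nonexpansiveness of the projection, and (3) give, for $x\in\mathcal X_0$,

$$\mathbb E[f_k(x_k)-f_k(x)]\le\frac\rho2\mathbb E\big[(t_k-1)\|z_k-x\|^2-t_k\|z_{k+1}-x\|^2\big]+\frac{C\bar q}{\sqrt{t_k}} .\tag{7}$$

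Sum (7) along a comparator sequence of path length at most $V$. Since $t_{k+1}-1\le t_k$ and $\mathcal X_0$ is bounded, the total is at most

$$C\big(\bar q^2+t_TV+\bar q\sqrt T+\bar qT/\sqrt{\bar k}\,\big).$$

If $T<\bar q^2$ or $V>T/\bar q^2$, the bound $CT$ already proves the claim. Otherwise $\bar q^2\le\min\{\bar k,\bar q\sqrt T\}$, and substituting $\bar k$ proves it. The static case is $V=0$. $\blacksquare$

The dynamic regret bound of [1] contains a mismatch term that is linear in $T$. Theorem 3 removes that term although the mismatch persists. For fixed $\bar q$, the dynamic regret is sublinear whenever $V=o(T)$, uniformly in the trial length.

### C. Static Regret with Arbitrary Disturbances

A disturbance of bounded energy can concentrate at a frequency that the probe barely excites. The variance of $\hat g_k$ then grows with $n$. We limit the variance by clipping, as is done for heavy-tailed bandits [20], and control the resulting bias by moving probe power to the frequencies where large errors have appeared.

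Let

$$\lambda=\log(2T),\qquad L=\lceil\lambda^2(T/q^2)^{1/3}\rceil,\qquad\epsilon=1/L .$$

Divide the trials into blocks of length $L$, and hold the nominal input $z$ fixed in each block. Number the trials of a block $1,\dots,L$. Use the experiment in (2), with

$$s_1=1,\qquad s_{k+1}=\max\{s_k,|e_k|\},\qquad w_k=\mathcal R(8s_k),\qquad\hat g_k=\frac q\epsilon\,\xi_k\Pi\big[B_k([v_k]_{w_k})/\bar u_k\big].$$

Here the maximum and the clipping $[v]_w=v\min\{1,w/|v|\}$ act pointwise on the circle. After block $j$, update

$$z\leftarrow\operatorname{proj}_{\mathcal X_0}\Big(z-\frac2{\rho j}\Big(Rz+\frac1L\sum_k\hat g_k\Big)\Big).$$

**Theorem 4.** *Under Assumption 1 alone, this controller satisfies*

$$\mathbb EJ_s(T)\le C(qT)^{2/3}\log^5(2T).$$

*Proof.* Within a block, $\|e_k\|\le C+32\|s_k\|/L$, so $\|s_{k+1}\|^2\le(1+C/L^2)\|s_k\|^2+C$. Also $|B([v]_w)|/w\le A|v|$. It follows that

$$\|s_{L+1}\|^2+\|w_k\|^2\le CL,\qquad\|e_k\|\le C,\qquad\mathbb E_k\|\hat g_k\|^2\le Cq^2L^2 .\tag{8}$$

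In particular $J_s(T)\le CT$. We may therefore assume that $T/q^2$ exceeds any fixed constant.

Let $b_k=\mathbb E_k\hat g_k-H_k^\top e_k^0$ be the bias. We will prove that in every block, for every realization,

$$\Big\|\sum_{k=1}^Lb_k\Big\|\le C\lambda^3\sqrt L .\tag{9}$$

*Step 1: the bias of one trial.* Condition on the past and drop the index $k$. Put

$$v^0=\mathcal Fe^0,\qquad v^{\rm hi}=v^0\,1_{\{|v^0|>w/2\}},\qquad v^{\rm lo}=\Pi(v^0-v^{\rm hi})=v^0-\Pi v^{\rm hi}.$$

At each point of the circle, define

$$F(a)=B([v^0+Ya]_w)-B(v^{\rm lo}+Ya),\qquad a\in\mathbb R^q,\ |a|\le\epsilon .$$

Lemma 1, applied to $\mathcal Fv^{\rm lo}$, gives

$$b=-H^\top\mathcal F\Pi v^{\rm hi}+\Pi\,\mathbb E\Big[\frac q\epsilon\,\xi F(\epsilon\xi)/\bar u\Big].\tag{10}$$

Fix $\tau$ and $\varphi$. By the divergence theorem, as in [4], the mean of $\frac q\epsilon\xi F(\epsilon\xi)$ over $\xi$ equals the mean of $\nabla F$ over the ball. Its modulus is thus at most $\sqrt2\operatorname{Lip}F$. Write $Z=|Y|/w$. Clipping is 1-Lipschitz, so

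$$\operatorname{Lip}F\le2AZw\,(w+|v^{\rm lo}|+\epsilon Zw).\tag{11}$$

Since $q\le T$, Lemma 2 gives $\|Z\|_{p,w}\le Cp\lambda$ and $\|\,|v^{\rm lo}|/w\|_{8,w}\le C$. Markov's inequality with $p=12\lambda$ provides a constant $C_1$ such that

$$\mathsf P_w\{Z>C_1\lambda^2\}\le(2T)^{-12}.$$

By (11) and Hölder's inequality, the restriction of $(\operatorname{Lip}F)/w$ to this exceptional set has $L^2$ norm at most $CA\|w\|\lambda^2T^{-3}\le CA/L$.

Off the exceptional set we have $\epsilon Z\le1/2$, because $T/q^2$ is large. There are two cases.

- If $|v^0|\le w/2$, no clipping occurs. Then $F$ is affine, and $\operatorname{Lip}F\le2AZw|\Pi v^{\rm hi}|$.
- If $|v^0|>w/2$, then $w\le2|v^{\rm hi}|$ and $|v^{\rm lo}|\le|v^{\rm hi}|+|\Pi v^{\rm hi}|$. Insert these bounds in (11).

In both cases $(\operatorname{Lip}F)/w\le CA\lambda^2(|v^{\rm hi}|+|\Pi v^{\rm hi}|)$. For the first term of (10), note that

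$$|\langle Hx,\mathcal F\Pi v^{\rm hi}\rangle|=|\langle hx,\mathcal F\Pi v^{\rm hi}\rangle|\le2\int|x|\,|\Pi v^{\rm hi}| .$$

Averaging over $\tau$ and $\varphi$, we obtain for every input signal with $\|x\|=1$

$$|\langle b_k,x\rangle|\le C\lambda^2\int\big(|v_k^{\rm hi}|+|\Pi v_k^{\rm hi}|\big)|x|+C/L .\tag{12}$$

*Step 2: summation over a block.* The large parts telescope, as in the Davis decomposition [21]. Where $v_k^{\rm hi}\ne0$, we have $|v_k^0|>4s_k$. At such a point, either $|v_k-v_k^0|\ge|v_k^0|/2$, or $|v_k|>|v_k^0|/2>2s_k$. In the second case $s_{k+1}-s_k\ge|v_k^0|/4$. Hence

$$|v_k^{\rm hi}|\le2|v_k-v_k^0|+4(s_{k+1}-s_k).$$

Since $\|v_k-v_k^0\|\le2\epsilon\|w_k\|$, the bounds (8) give

$$\Big\|\sum_k|v_k^{\rm hi}|\Big\|\le C\sqrt L .\tag{13}$$

Choose vector functions $G_k$ with $|G_k|\le|x|$ and $\int|\Pi v_k^{\rm hi}||x|=\langle\Pi v_k^{\rm hi},G_k\rangle=\langle v_k^{\rm hi},\Pi G_k\rangle$. Apply Lemma 2 with $w'=\mathcal R(1+|x|)$ and $p=3+\log L$:

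$$\big\|\max_k|\Pi G_k|\big\|\le\|w'\|\Big(\sum_k\big\|\,|\Pi G_k|/w'\big\|_{p,w'}^p\Big)^{1/p}\le CpL^{1/p}\le C\lambda .$$

By (13) and Cauchy–Schwarz, $\sum_k\int|\Pi v_k^{\rm hi}||x|\le C\lambda\sqrt L$. Summing (12) now proves (9).

*Step 3: regret.* The update direction is the gradient of the block's average cost, plus a bias $\bar b$, plus an average of martingale differences. By (9), $\|\bar b\|^2\le C\lambda^6/L$. By (8), the martingale average has second moment at most $Cq^2L$.

Half of the strong convexity absorbs the bias, through

$$|\langle\bar b,z-x\rangle|\le\tfrac\rho4\|z-x\|^2+\|\bar b\|^2/\rho .$$

With the step size $2/(\rho j)$, the other half makes the distance terms telescope as in (7). Probing costs $C/L$ per trial by (3), and an incomplete last block costs at most $CL$. Therefore

$$\mathbb EJ_s(T)\le CL\sum_{j\le T/L}\Big(\frac{\lambda^6}L+\frac{q^2L}j\Big)+\frac{CT}L+CL\le C\Big(\frac{\lambda^6T}L+\lambda q^2L^2\Big).$$

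Substituting $L$ gives the claim. $\blacksquare$

### D. Fundamental Limitations

In this subsection there are $m$ outputs, $R=I$, and $\mathcal X$ is the whole space. The plants have the form $H_k=I+\Delta_k$ with $\|\Delta_k\|\le\gamma$, for any fixed $\gamma\in(0,1]$. This is the multiplicative uncertainty of [1] with the identity as nominal model. Controllers may be randomized and may use the entire history.

The next lemma combines the van Trees inequality [22] with the observation in [7] that small regret limits the information collected. Below, $\nu$ has independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. The Fisher information of this density is $\pi^2$.

**Lemma 5.** *Let $(H_k,d_k)$ be i.i.d. with a law indexed by $\vartheta\in[-1,1]^D$, and let $x_\vartheta$ minimize the mean cost. Suppose there are $x^\circ$, $\mu>0$, $C_2$, $\mathcal I$, and a matrix $W$ with $\|W\|\le1$, such that:*

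1. *For all $\vartheta$, $\|x_\vartheta-x^\circ\|\le C_2\mu\sqrt D$ and $\|W(x_\vartheta-x^\circ)-\mu\vartheta\|\le\mu\sqrt D/10$.*
2. *The output at input $x$ can be simulated from $x$, from side information $\iota$ independent of $(\vartheta,\nu)$, and from $\psi(\vartheta,x,\iota)+\nu$. The map $\psi$ is smooth in $\vartheta$, and $\mathbb E_\iota\|\partial_\vartheta\psi\|_F^2\le\mathcal I\|x-x^\circ\|^2$.*

*If $(C_2+1)^2T\mathcal I\mu^2\le1$, then every controller has $\mathbb EJ_s(T)\ge TD\mu^2/200$ on some sequence from this family.*

*Proof.* Suppose not, and give the entries of $\vartheta$ the same independent prior as those of $\nu$. The mean cost is 1-strongly convex, so $\mathbb E\sum_k\|x_k-x_\vartheta\|^2\le TD\mu^2/100$. By the first condition, some estimate $\hat\vartheta=W(x_k-x^\circ)/\mu$ satisfies $\mathbb E\|\hat\vartheta-\vartheta\|^2\le D/25$. The same condition gives

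$$\mathbb E\sum_k\|x_k-x^\circ\|^2\le(C_2+1)^2TD\mu^2 .$$

Condition on the side information and on the controller's randomness. Let $U$ be the gradient in $\vartheta$ of the logarithm of the joint density of $\vartheta$ and the observations $\psi_k+\nu_k$. It is the prior score plus a sum of martingale differences, so

$$\mathbb E\|U\|^2\le\pi^2D+\pi^2\mathcal I\,\mathbb E\sum_k\|x_k-x^\circ\|^2\le2\pi^2D .$$

The density is continuously differentiable in $\vartheta$ and vanishes on the boundary of the cube. Integration by parts gives $\mathbb E\langle\hat\vartheta-\vartheta,U\rangle=D$. Cauchy–Schwarz then yields $25\le2\pi^2$, which is false. $\blacksquare$

**Theorem 6 (Lower Bounds).** *Let $N\ge3$. In each case below there is a reference $r$ such that every controller meets the stated bound on some sequence satisfying Assumption 1.*

*(a) With a fixed plant and $|d_k|\le1$ on the circle, $\mathbb EJ_s(T)\ge c\min\{T,q\sqrt T\}$.*

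*(b) With $d_k=0$ and $q\ge2$, $\mathbb EJ_s(T)\ge c\min\{T,q\sqrt T\}$.*

*(c) In general, $\mathbb EJ_s(T)\ge c\min\{T,(qT)^{2/3},q\sqrt{nT}\}$.*

*Proof.* Let $q_0=m\min\{P,\lceil N/2\rceil\}$, so that $q/2\le q_0<mN$. Every linear map from the first $q_0$ input coordinates to the last $q_0$ output coordinates is causal and $P$-periodic. Indeed, for $P<N$ it fills the corner block, which is a block diagonal by itself. Write $x'$ for the first $q_0$ coordinates of $x$.

*(a)* Let $r$ be the last coordinate vector, and place $\vartheta$ in the first $D=q_0$ coordinates. For a parameter $a>0$, take $H=I+ar\vartheta^\top$ and $d_k=\nu_kr$. The normal equations give

$$x_\vartheta=r/2+a\vartheta/4+O(a^2D).$$

Take $x^\circ=r/2$, $\mu=a/4$, $\psi=a\vartheta^\top x$ and $\mathcal I=a^2$. Lemma 5 applies with $a^2=c\min\{1/D,T^{-1/2}\}$ and gives the claim.

*(b)* Here $q_0\ge2$. Let $r$ be the first coordinate vector, and place $\vartheta$ in coordinates $2,\dots,q_0$, so that $D=q_0-1$. On $\mathbb R^{q_0}$, let

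$$G=\big(I+a(r\vartheta^\top+\vartheta r^\top)\big)^{1/2},\qquad a\sqrt D\le1/2 .$$

Let $\Delta_kx$ equal $\frac\gamma4\mathrm e^{\nu_k}O_kGx'$, placed in the last $q_0$ outputs, where $O_k$ is a uniformly random orthogonal matrix. Then $\|\Delta_k\|\le\gamma$ and $\mathbb E\Delta_k=0$. With $\beta=\gamma^2\mathbb E\mathrm e^{2\nu}/16$, the mean cost is $\frac12(\|x-r\|^2+\|x\|^2+\beta\|Gx'\|^2)$. Hence

$$x_\vartheta=x^\circ-\mu\vartheta+O(a^2D),\qquad x^\circ=\frac r{2+\beta},\qquad\mu=\frac{\beta a}{(2+\beta)^2} .$$

If $x'=0$, the output is uninformative and we set $\psi=0$. Otherwise the direction of $\Delta_kx$ is uniform and independent of its length, so we may take $\psi=\log(\|Gx'\|/\|x'\|)$. With $x''$ denoting coordinates $2,\dots,q_0$,

$$\|\partial_\vartheta\psi\|\le2a\frac{\|x''\|}{\|x'\|}\le2a\frac{\|x-x^\circ\|}{\|x^\circ\|} .$$

The last step holds because $\|x^\circ\|\|x''\|/\|x'\|$ is the distance from $x^\circ$ to the line spanned by $x'$. Thus $\mathcal I=Ca^2$, and we conclude as in (a).

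*(c)* For $n<8$, part (a) suffices. Otherwise let $n_0=\lfloor n/2\rfloor$, choose an integer $L$ with $1\le L\le n_0/2-1$, and put $\omega_l=2\pi l/n_0$. For $l=1,\dots,L$, define a band-pass filter and a tone by

$$p_l(t)=\frac{1-\cos\omega_1t}{n_0}\cos\omega_lt\quad(0\le t<n_0),\qquad\phi_l(t)=\frac{\cos\omega_lt}{\sqrt n}\quad(0\le t<n).$$

The window in $p_l$ has sum one, and its second differences have absolute sum $O(n_0^{-2})$. Two summations by parts give

$$|p_l(\mathrm e^{\mathrm i\omega})|\le C\sum_\pm(1+n_0|\omega\pm\omega_l|)^{-2},$$

with distances taken modulo $2\pi$. Let $\mathsf C_l$ be the $2n\times2n$ circulant matrix of $p_l$, and let $\Sigma_l=(\mathsf C_l^\top\mathsf C_l)^{1/2}$. These matrices are simultaneously diagonal in the Fourier basis, so

$$\operatorname{tr}\Sigma_l\le C,\qquad\sum_l\Sigma_l\preceq CI,\qquad\sum_l\Sigma_l^2\preceq CI .\tag{14}$$

The leading $n\times n$ block $\mathsf B_l$ of $\mathsf C_l$ is strictly lower triangular and Toeplitz. Since $2\le2l\le n_0-2$, orthogonality of the cosines gives

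$$(\mathsf B_l^\top\phi_l)(s)=\tfrac12\phi_l(s),\qquad0\le s<n_0 .\tag{15}$$

Let $r=0$, $D=qL$ and $\vartheta=(\vartheta_{li})$. Define a map into one fixed output channel by

$$\Delta^{(l)}x=a\sum_{i=1}^q\vartheta_{li}\mathsf B_lx^{(i)} .$$

In each trial, draw a uniform index $l$ and a uniform sign $\varsigma$, and set $H=I+\varsigma\Delta^{(l)}$. The disturbance enters the same channel. It equals $\varsigma\phi_l/2$ plus the first $n$ entries of $c_0\Sigma_l^{1/2}V_l\nu$, where $V_l$ is a real orthogonal matrix of eigenvectors of $\Sigma_l$. By (14), a small constant $c_0$ ensures $\|d_k\|\le1$. Also $\|\Delta^{(l)}\|\le a\sqrt q$.

Up to a constant, the mean cost is $\|x\|^2+\frac1{2L}\sum_l\|\Delta^{(l)}x+\phi_l/2\|^2$. By (14), $\sum_l\Delta^{(l)\top}\Delta^{(l)}\preceq Ca^2qI$. The vector $g=\sum_l\Delta^{(l)\top}\phi_l$ therefore has norm at most $Ca\sqrt D$, and

$$x_\vartheta=-\frac g{4L}+O\Big(a^2q\cdot\frac{a\sqrt D}L\Big).$$

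The signals $\sqrt{2/n_0}\cos\omega_lt$, supported on $0\le t<n_0$ and placed in input channel $i$, are orthonormal. By (15), the coordinates of $g$ along them are $a\beta\vartheta_{li}$, where $\beta=\frac12\sqrt{n_0/(2n)}\ge1/5$. The first condition of Lemma 5 thus holds with $x^\circ=0$ and $\mu=a\beta/(4L)$, provided $a^2q\le c$.

For the second condition, reveal $\iota=(l,\varsigma)$. Since $\mathsf C_l$ is normal, $\mathsf C_l=\Sigma_lO_l$ for an orthogonal matrix $O_l$ that commutes with $\Sigma_l$. Padding inputs with zeros, the output is determined by $x$, $\iota$ and $\psi+\nu$, where

$$\psi=\frac{\varsigma a}{c_0}V_l^\top O_l\Sigma_l^{1/2}\sum_i\vartheta_{li}x^{(i)} .$$

Averaging over $l$ and using (14) gives $\mathcal I=Ca^2/L$. Lemma 5 applies with $a^2=c\min\{1/q,(L^3/T)^{1/2}\}$ and yields

$$\mathbb EJ_s(T)\ge c\min\{T/L,\ q\sqrt{LT}\}.\tag{16}$$

The choice $L=\max\{1,\lfloor\min\{(T/q^2)^{1/3},n_0/2-1\}\rfloor\}$ proves the claim. $\blacksquare$

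Bound (16) explains the exponent $2/3$. The disturbance visits $L$ frequency bands in an unpredictable order. Ignoring the bands costs $T/L$, while probing all of them in every trial costs $q\sqrt{LT}$.

**Corollary 7 (Minimax Regret of ILC).** *In the setting of this subsection, let $N\ge3$ and*

$$\mathcal V=\min\{T,\ (mPT)^{2/3},\ m\sqrt{PNT}\}.$$

*Then*

$$c\,\mathcal V\le\inf_{\text{controllers}}\ \sup_{(H_k,d_k)}\mathbb EJ_s(T)\le C\,\mathcal V\log^5(2T)$$

*for the worst known reference $r$. With a spectral envelope, the worst-case minimax regret is $\Theta(\min\{T,mP\sqrt T\})$. The same holds without disturbances if $mP\ge2$.*

*Proof.* For the first upper bound, use the better of Theorem 4 and Theorem 3 with $\Gamma=\sqrt n$. For the others, use Theorem 3 with $\Gamma=1$. Theorem 6 supplies the lower bounds. $\blacksquare$

For $P=N$, Theorem 6(b) shows that every controller has linear regret throughout $T\le(mN)^2$, even with noise-free measurements. In this range, the linear growth found in [1] is a property of unstructured uncertainty itself.

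## IV. The Iteration Invariant Problem

The exponent $2/3$ requires the plant and the disturbance both to vary. For a fixed plant, the adjoint experiment of [10]–[12] can be superimposed on the next trial.

**Proposition 8.** *If $H_k=H$ in Assumption 1, there is a controller with $\mathbb EJ_s(T)\le C\min\{T,q\sqrt T\}$. By Theorem 6(a), this order is optimal.*

*Proof.* Let $t_k=q^2+\lceil k/2\rceil$, $\alpha_k=1/(\rho t_k)$ and $\epsilon_k^2=q/(16\sqrt{t_k})$. Let $u_k$ be outer with $|u_k|=1+|e_{k-1}|$, where $e_0=0$. Set

$$x_k=z_k+\epsilon_k\xi_k\Pi u_k,\qquad\hat g_{k-1}=\frac q{\epsilon_k}\,\xi_k\Pi\big[\bar v_{k-1}^\top v_k/\bar u_k\big].$$

Since $\epsilon_k\le1/4$, we have $\|e_k\|\le C+\|e_{k-1}\|/2$. Hence $\|e_k\|\le C$, $\|u_k\|\le C$ and $\|\hat g_{k-1}\|\le Cq/\epsilon_k$. Averaging over $\xi_k$ as in the last step of Lemma 1 gives

$$\langle x,\mathbb E_k\hat g_{k-1}\rangle=\sum_{i,j}\Big(h_{ji}u_k\cdot\frac{x^{(i)}v_{k-1}^{(j)}}{u_k}\Big)_{n-1}=\langle Hx,e_{k-1}\rangle .$$

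The probe of trial $k-1$ has mean zero, so $\mathbb E_{k-1}\hat g_{k-1}+Rz_{k-1}=\nabla f_{k-1}(z_{k-1})$.

This estimate arrives one trial late. We therefore run separate updates on the odd and the even trials:

$$z_{k+2}=\operatorname{proj}_{\mathcal X_0}\big(z_k-\alpha_k(\hat g_k+Rz_k)\big).$$

Each subsequence satisfies (7) with $\bar q=q$ and with $z_{k+2}$ in place of $z_{k+1}$. Summation gives $C(q^2+q\sqrt T)$. Since the inputs are bounded, the regret is also at most $CT$. $\blacksquare$

## V. Worked Demonstration

Lemma 1 can be checked by hand on a two-sample trial. Take one input, one output, $u=1$, and impulse response $(h_0,h_1)$. Subscripts now denote samples. The two samples of $\Pi B(v)$ are

$$\begin{aligned}&(\kappa_0+\tfrac12\eta_1)v_0^2+(\kappa_1+\eta_2)v_0v_1+(\kappa_0+\tfrac12\eta_3)v_1^2,\\&\tfrac12\eta_0v_0^2+(\kappa_0+\eta_1)v_0v_1+\tfrac12\eta_2v_1^2 .\end{aligned}$$

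Without the probe, $(v_0,v_1)=(e_1,e_0)$. The probe adds $\epsilon\xi(h_1\theta_0+h_0\theta_1,\ h_0\theta_0)$.

Through degree three, $\Phi=1$ and $\Psi=(\zeta-\zeta')(1+\zeta\zeta')$. The only nonzero moments that enter are therefore

$$\mathbb E\theta_0\kappa_0=\mathbb E\theta_1\eta_0=1,\qquad\mathbb E\theta_0\eta_1=\mathbb E\theta_1\eta_2=-1 .$$

They give $\mathbb E\hat g=(h_0e_0+h_1e_1,\ h_0e_1)=H^\top e$.

Dropping $\eta$ would give $(2h_0e_0+2h_1e_1,\ h_0e_1+h_1e_0)$, which in general is not a multiple of the gradient. The term $v^\top v$ in $B$ corrects this error.

## VI. Conclusion

This work determines the minimax static regret of ILC with persistent model mismatch in terms of the number of inputs, the period of the dynamics, the trial length, and the number of trials. Unstructured mismatch forces linear regret on long trials. Time-invariant or periodic dynamics allow regret of order $\sqrt T$ uniformly in the trial length and the plant order. This order rises to $T^{2/3}$, up to logarithms, when the plant and a disturbance of unknown spectrum both vary.

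Several questions remain open. Theorem 4 has a logarithmic gap, and the dependence on $V$ in Theorem 3 is not claimed to be optimal. The guarantees hold in expectation for sequences fixed in advance, and numerical implementation has not been studied. The probes are small in energy, so hard amplitude constraints with no margin would need a different design.

## References

[1] E. C. Balta, A. Iannelli, R. S. Smith, and J. Lygeros, "Regret analysis of online gradient descent-based iterative learning control with model mismatch," arXiv:2204.04722, 2022.

[2] N. Agarwal, E. Hazan, A. Majumdar, and K. Singh, "A regret minimization approach to iterative learning control," *ICML*, 2021.

[3] A. Vemula, W. Sun, M. Likhachev, and J. A. Bagnell, "On the effectiveness of iterative learning control," arXiv:2111.09434, 2021.

[4] A. Flaxman, A. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," *SODA*, 2005.

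[5] A. Agarwal, O. Dekel, and L. Xiao, "Optimal algorithms for online convex optimization with multi-point bandit feedback," *COLT*, 2010.

[6] S. Ito, "An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss," *AISTATS*, 2020.

[7] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[9] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[10] B. Wahlberg, M. B. Syberg, and H. Hjalmarsson, "Non-parametric methods for $\mathcal L_2$-gain estimation using iterative experiments," *Automatica*, vol. 46, 2010.

[11] J. Bolder, S. Kleinendorst, and T. Oomen, "Data-driven multivariable ILC: enhanced performance by eliminating L and Q filters," *Int. J. Robust Nonlinear Control*, vol. 28, 2018.

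[12] L. Aarnoudse and T. Oomen, "Model-free learning for massive MIMO systems: stochastic approximation adjoint iterative learning control," *IEEE Control Systems Letters*, vol. 5, 2021.

[13] C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.

[14] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, 1984.

[15] T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces*, vol. I. Springer, 2016.

[16] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[17] A. K. Lerner, "A pointwise estimate for the local sharp maximal function with applications to singular integrals," *Bull. London Math. Soc.*, vol. 42, 2010.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[19] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

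[20] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[21] B. Davis, "On the integrability of the martingale square function," *Israel J. Math.*, vol. 8, 1970.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
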